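# A Short Proof of the Regret Bound for Structured Arm Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Tirinzoni, Lazaric and Restelli (2020), which bounds the regret of Structured Arm Elimination (SAE) through the information that other arms provide about each sub-optimal arm. We give a one-page proof without induction. We force every arm to leave by a deterministic deadline, bound the pulls of this truncated algorithm, and observe that the forcing never takes effect. The leading constant is printed in the original as $4(1+\beta^2)$, although its derivation gives $4(1+\beta)^2$. We show by a counterexample that the printed value is false in general, and we prove the corrected theorem in full generality. For a fixed number of arms, the same proof gives the constant $4\beta^2+o(1)$, which is sharp and implies the printed bound for all large horizons.

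## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly selects one of finitely many arms and observes a reward from an unknown distribution. Its regret is the expected reward lost by not always selecting the best arm. In a *structured* bandit, the learner also knows a set of models containing the true one, so samples from one arm can rule out the optimality of another.

Azar et al. (2013) and Lattimore and Munos (2014) exploited general structures by acting optimistically over a confidence set of models. Combes et al. (2017) attained asymptotic optimality through forced exploration. For finite structures, Jun and Zhang (2020) came within a constant factor of it without forcing. Closest to this paper, Tirinzoni et al. (2020) combined confidence sets of models with the phases of Auer and Ortner (2010). Their main result (Theorem 3) shows that the resulting algorithm, SAE, discards an arm at a cost governed by the most informative arms that are guaranteed to be active alongside it.

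The difficulty in that result is a circular dependence. An arm leaves on time if the informative arms stay long enough, and those stay long enough if the other arms leave on time. The original proof, which is the only one we know of, handles this with five lemmas and a simultaneous induction on the two claims.

This paper makes three contributions. **1)** We break the circle by imposing the departure times. This reduces the analysis to one deterministic lemma and one union bound. **2)** We weaken the hypothesis $n\ge64$ on the horizon to $n\ge3$ and obtain the sharp asymptotic constant. **3)** We show that an algebraic slip in the published constant cannot be repaired by another proof, so the statement must be corrected.

## 2 Preliminaries

We use the setting of Tirinzoni et al. (2020). A *model* $\theta$ assigns to each arm $i$ of a finite set $\mathcal A$ a distribution on $[0,1]$ with mean $\mu_i(\theta)$, and it has a unique optimal arm. A *structure* $\Theta$ is any set of models, finite or not, that contains the true model $\theta^*$. Let $\Theta_i^*$ consist of the models of $\Theta$ in which $i$ is optimal, and put $\mathcal A^*:=\{i:\Theta_i^*\ne\emptyset\}$ and $K:=|\mathcal A^*|$.

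We write $\mu_i:=\mu_i(\theta^*)$, denote the optimal arm of $\theta^*$ by $i^*$, and set $\Delta_i:=\mu_{i^*}-\mu_i$. The *model gaps* are $\Gamma_j(\theta):=|\mu_j(\theta)-\mu_j|$, and

$$
\Psi(\Theta',\mathcal A'):=\inf_{\theta\in\Theta'}\max_{j\in\mathcal A'}\Gamma_j^2(\theta).
$$

The horizon is $n\ge3$, and $L:=\log n$. If arm $i$ is pulled $N_i$ times in the $n$ rounds, the expected regret is $R_n=\sum_i\Delta_i\,\mathbb E[N_i]$.

As is standard (Lattimore and Szepesvári, 2020, Section 4.6), we draw an i.i.d. sequence of rewards for each arm in advance, independently across arms. Let $\bar X_j(s)$ be the average of the first $s$ rewards of arm $j$. The only outside result needed for the upper bound is the inequality of Hoeffding (1963):

$$
\mathbb P\{|\bar X_j(s)-\mu_j|\ge x\}\le2e^{-2sx^2}\qquad(s\ge1,\ x\ge0).
$$

## 3 Structured Arm Elimination

SAE has two parameters, $\alpha>0$ and $\beta\ge1$. The theorem concerns $\alpha=\beta^2$, which we assume throughout. The target pull count of phase $h$ is then

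$$
m_h:=\left\lceil\alpha(1+1/\beta)^2\,4^hL\right\rceil=\left\lceil(1+\beta)^2\,4^hL\right\rceil. \tag{1}
$$

> **Algorithm 1: SAE** (Tirinzoni et al., 2020). Initially the active arms are those of $\mathcal A^*$. In phase $h=0,1,\dots$:
>
> 1. Pull the active arms in turn until each has $m_h$ pulls in total. For every $j\in\mathcal A^*$, active or not, let $T_j(h)$ and $\hat\mu_{j,h}$ be its pull count and empirical mean at this point.
> 2. Form the confidence set
> $$\tilde\Theta_{h+1}:=\Big\{\theta\in\Theta:\ |\mu_j(\theta)-\hat\mu_{j,h}|<\beta\sqrt{L/T_j(h)}\ \text{ for all }j\in\mathcal A^*\Big\}.$$
> 3. An active arm $i$ *passes the test* of phase $h$ if $\Theta_i^*\cap\tilde\Theta_{h+1}\ne\emptyset$. Permanently deactivate the arms that do not pass.

The run stops after $n$ pulls, possibly in the middle of a phase. If no arm remains active, the remaining pulls are arbitrary.

### 3.1 Regret Analysis

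The bound is stated through a deterministic schedule, also due to Tirinzoni et al. (2020). Put

$$
\kappa:=\sqrt{(1+\beta)^2+1/L},\qquad k_\beta:=\frac{\kappa}{\beta-1}.
$$

Start from $\mathcal A_0=\underline{\mathcal A}_0=\mathcal A^*$, and for $h\ge1$ define

$$
\mathcal A_h:=\Big\{i\in\mathcal A_{h-1}:\ \Psi\big(\Theta_i^*,\underline{\mathcal A}_{h-1}\cup\{i\}\big)<4^{-(h-1)}\Big\},
$$

$$
\underline{\mathcal A}_h:=\Big\{j\in\mathcal A_h:\ k_\beta\inf_{\theta\in\Theta_j^*}\max_{l\in\mathcal A^*}2^{\min\{h-1,\bar h_l\}}\,\Gamma_l(\theta)<1\Big\}. \tag{2}
$$

Here $\bar h_l:=\sup\{h\ge0:l\in\mathcal A_h\}$ is the *deadline* of arm $l$. The recursion is well posed, because $\min\{h-1,\bar h_l\}$ depends only on $\mathcal A_0,\dots,\mathcal A_{h-1}$. Condition (2) is the original one multiplied by $2^{h-1}$, since $h-1-[h-\bar h_l-1]_+=\min\{h-1,\bar h_l\}$. For $\beta=1$ we read $k_1=\infty$ and $\infty\cdot0=0$. Taking the sets (2) to be empty instead would only weaken the bound below.

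All the infima over $\Theta_{i^*}^*$ vanish, so $\bar h_{i^*}=\infty$ and $i^*\in\underline{\mathcal A}_h$ for every $h$. For $i\in\mathcal A^*\setminus\{i^*\}$, every $\theta\in\Theta_i^*$ satisfies $\Gamma_i(\theta)+\Gamma_{i^*}(\theta)\ge\Delta_i$, so $\bar h_i$ is finite. For such an arm, let

$$
\mathcal A_i^*:=\underline{\mathcal A}_{\bar h_i}\cup\{i\},\qquad \Psi_i:=\Psi(\Theta_i^*,\mathcal A_i^*).
$$

Since $i\in\mathcal A_{\bar h_i}\setminus\mathcal A_{\bar h_i+1}$ and the means lie in $[0,1]$,

$$
4^{-\bar h_i}\le\Psi_i\le1. \tag{3}
$$

**Theorem 1.** *Let $\beta\ge1$, $\alpha=\beta^2$ and $n\ge3$. For every structure $\Theta$ and every $\theta^*\in\Theta$, the regret of SAE satisfies*

$$
R_n\le\sum_{i\in\mathcal A^*\setminus\{i^*\}}\frac{c\,\Delta_i\log n}{\Psi(\Theta_i^*,\mathcal A_i^*)}+2|\mathcal A^*| \tag{4}
$$

*with $c=4(1+\beta)^2$. More precisely, (4) holds with $c=4(\beta+\varepsilon_n)^2$, where*

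$$
\varepsilon_n:=\min\left\{1,\ \sqrt{\frac{1+\log(K\log_2n)}{2\log n}}\right\}.
$$

The proof is in Appendix A. It studies a *truncated run*, which follows SAE but also deactivates any arm that would outlast its deadline. In this run the pull counts are bounded by construction, so (2) shows directly that the arms of $\mathcal A_i^*$ stay as long as $i$ does. Their samples then make $i$ fail the ordinary test by its deadline. Thus, on the usual concentration event, the truncation does nothing and the truncated run is SAE itself.

### 3.2 Discussion

**The statement.** Theorem 3 of Tirinzoni et al. (2020) is (4) with $n\ge64$ and $c=4(1+\beta^2)$. The last step of its proof replaces $\alpha(1+1/\beta)^2$ by $1+\beta^2$, whereas this quantity equals $(1+\beta)^2$. Theorem 1 contains the corrected statement, with the same algorithm, sets $\mathcal A_i^*$ and additive term. It also gives the printed constant whenever $\varepsilon_n\le\sqrt{1+\beta^2}-\beta$, which holds for all large $n$ when $K$ and $\beta$ are fixed. We do not prove the printed constant without restriction, because Proposition 1 below refutes it.

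**The proof.** We keep the original idea of a margin, by which models within normalized distance $\beta-1$ of the truth are retained and those beyond $\beta+1$ are rejected. The rejection half is the triangle-inequality argument of Azar et al. (2013) and Lattimore and Munos (2014). Truncating a process and then showing that the truncation is inactive is a standard device in probability and analysis. Our contribution is to apply it to the deadlines.

This removes the simultaneous induction (Theorem 7 of the original paper). The four lemmas that feed it (Lemmas 2–5 there) give way to a single comparison of two distances. Moreover, the inequality that makes the truncation inactive also bounds the pulls. The original closing step, which returns to phase $\bar h_i-1$ and needs the sets $\underline{\mathcal A}_h$ to be nested, therefore disappears too.

## 4 Lower Bounds on the Leading Constant

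The next two results limit the possible values of $c$. They are proved in Appendix B and play no role in the proof of Theorem 1.

**Proposition 1.** *Let $\beta=3$. For every sufficiently large $n$, there is a finite Bernoulli structure on which (4) fails with $c=4(1+\beta^2)=40$.*

The construction has about $\sqrt n$ informative arms. With high probability at least one of them is noticeably underestimated, and this keeps many costly arms active for one more phase. The number of arms has to grow with $n$, since for fixed $K$ Theorem 1 gives $c=4\beta^2+o(1)$. That limit cannot be lowered.

**Proposition 2.** *For every $\beta\ge1$ and $c<4\beta^2$, there is a two-armed structure on which (4) fails for all sufficiently large $n$.*

## 5 Discussion

The proof never unrolls the recursion behind the schedule. It uses only the membership condition (2), at each arm's deadline, and inequality (3). Truncation may therefore be useful for other elimination methods in which arms depend on one another's samples. One natural candidate is the anytime version of SAE, whose bound in Tirinzoni et al. (2020) has $\{i,i^*\}$ in place of $\mathcal A_i^*$. Our argument does not cover that algorithm, because its pull counts carry over between periods.

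## A Proof of Theorem 1

We measure the noise by a single random variable, which depends only on the reward sequences:

$$
W:=\max\Big\{\sqrt{m_h/L}\,\big|\bar X_j(m_h)-\mu_j\big|:\ j\in\mathcal A^*,\ h\ge0,\ m_h\le n\Big\},
$$

with $W:=0$ if $m_0>n$.

**Lemma 1.** *If $W<1$, then SAE never deactivates $i^*$, and every $i\in\mathcal A^*\setminus\{i^*\}$ satisfies*

$$
N_i\le1+\frac{4(\beta+W)^2L}{\Psi_i}.
$$

*Proof.* On the same rewards, run SAE with one extra rule: an arm $l$ that passes the test of phase $\bar h_l$ is deactivated anyway. All counts and empirical means below refer to this truncated run.

After a completed phase $h$, each count $T_l(h)$ equals some $m_g\le n$ with $g\le\min\{h,\bar h_l\}$. Since $m_g\le\kappa^24^gL$ by (1),

$$
\sqrt{T_l(h)/L}\le\kappa\,2^{\min\{h,\bar h_l\}}\qquad(l\in\mathcal A^*). \tag{5}
$$

Define

$$
D_j(h):=\inf_{\theta\in\Theta_j^*}\max_{l\in\mathcal A^*}\sqrt{T_l(h)/L}\;|\mu_l(\theta)-\mu_l|,
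$$

and define $\hat D_j(h)$ in the same way with $\hat\mu_{l,h}$ in place of $\mu_l$. An active arm $j$ passes the test exactly when $\hat D_j(h)<\beta$. By the triangle inequality,

$$
|\hat D_j(h)-D_j(h)|\le W<1. \tag{6}
$$

In particular $i^*$ is never deactivated, as $D_{i^*}(h)=0$ and $\bar h_{i^*}=\infty$. Now fix $i\in\mathcal A^*\setminus\{i^*\}$.

**1) While $i$ is active, so is every arm of $\mathcal A_i^*$.** Let $j\in\underline{\mathcal A}_{\bar h_i}$, and let $h<\bar h_i$ be a completed phase. Then

$$
D_j(h)\overset{(a)}{\le}\kappa\inf_{\theta\in\Theta_j^*}\max_{l\in\mathcal A^*}2^{\min\{\bar h_i-1,\bar h_l\}}\,\Gamma_l(\theta)\overset{(b)}{\le}\beta-1,
$$

where (a) uses (5) and (b) uses (2). By (6), $\hat D_j(h)<\beta$, so the test of phase $h$ does not remove $j$. Neither does the extra rule, because $j\in\mathcal A_{\bar h_i}$ gives $\bar h_j\ge\bar h_i>h$. The claim follows, since $i$ is not active after phase $\bar h_i$.

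**2) The extra rule is never used.** Suppose that $i$ is active in phase $h$ and passes its test. By step 1, every arm of $\mathcal A_i^*$ then has $m_h$ pulls, so (6) gives

$$
\sqrt{m_h\Psi_i/L}\le D_i(h)<\beta+W. \tag{7}
$$

For $h=\bar h_i$, the left side would be at least $\beta+1$ by (1) and (3), which is impossible. Hence no arm passes the test at its deadline, and the truncated run coincides with SAE.

**3) Counting pulls.** If $i$ is not pulled after phase $0$, then $N_i\le m_0\le1+4\beta^2L$, which suffices because $\Psi_i\le1$. Otherwise, let $h+1$ be the last phase, completed or not, in which $i$ is pulled. Then $i$ passed the test of phase $h$, and

$$
N_i\le m_{h+1}\overset{(a)}{\le}4m_h\overset{(b)}{<}\frac{4(\beta+W)^2L}{\Psi_i},
$$

where (a) uses $\lceil4x\rceil\le4\lceil x\rceil$ and (b) is (7). ∎

*Proof of Theorem 1.* Since $L\ge1$, we have $m_h\ge4^{h+1}$, so at most $\frac12\log_2n$ indices $h$ satisfy $m_h\le n$. With $M:=K\log_2n$, Hoeffding's inequality and a union bound give

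$$
\mathbb P\{W\ge w\}\le Me^{-2Lw^2}\qquad(w\ge0). \tag{8}
$$

The event $\{W\ge1\}$ therefore contributes at most $nM/n^2\le K$ to the regret. On its complement only arms of $\mathcal A^*$ are pulled, and Lemma 1 applies. With $V:=\min\{W,1\}$ and $\Delta_i\le1$, we obtain

$$
R_n\le\sum_{i\in\mathcal A^*\setminus\{i^*\}}\frac{4\,\mathbb E[(\beta+V)^2]\,\Delta_iL}{\Psi_i}+2K.
$$

As $V\le1$, this proves (4) with $c=4(1+\beta)^2$.

For the refinement, integrating (8) gives

$$
\mathbb E[W^2]\le\int_0^\infty\min\{1,Me^{-2Lt}\}\,dt=\frac{1+\log M}{2L}.
$$

Hence $\mathbb E[V^2]\le\varepsilon_n^2$ and $\mathbb E[V]\le\varepsilon_n$, so $\mathbb E[(\beta+V)^2]\le(\beta+\varepsilon_n)^2$. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 1

All limits are as $n\to\infty$. Let $d:=\lceil\sqrt n\rceil$. The arms are $i^*$ and two disjoint groups $I$ and $J$ of $d$ arms each. Rewards are Bernoulli, with true means

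$$
\mu_{i^*}=\tfrac45+\tfrac1n,\qquad\mu_j=\tfrac45\quad(j\in J),\qquad\mu_i=\tfrac35\quad(i\in I).
$$

Besides $\theta^*$, the structure contains the following modifications of it:

- for $j\in J$, the model $\theta_j$ raises the mean of $j$ to $1$;
- for $i\in I$ and $j\in J$, the model $\theta_{ij}$ raises the mean of $i$ to $1$ and lowers that of $j$ to $0$.

Thus $K=2d+1$, $m_0=\lceil16L\rceil$ and $m_1=\lceil64L\rceil$. For large $n$ we have $Km_1<n$, so the horizon interrupts neither phase $0$ nor phase $1$.

**1) The value of the bound.** All model gaps are below $1$, so $\mathcal A_1=\mathcal A^*$. For $j\in J$ we have $\Theta_j^*=\{\theta_j\}$, and the only nonzero gap of this model is $\Gamma_j(\theta_j)=1/5$. Hence $\Psi_j=1/25$, and $J\subseteq\underline{\mathcal A}_1$ because $k_3<5$.

For $i\in I$ it follows that $\Psi(\Theta_i^*,\underline{\mathcal A}_1\cup\{i\})=16/25\ge1/4$. So $\bar h_i=1$ and $\Psi_i=16/25$. With $c=40$, the right side of (4) equals

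$$
40\,dL\left(\frac{25}{16}\Big(\frac15+\frac1n\Big)+\frac{25}{n}\right)+2(2d+1)=(12.5+o(1))\,dL.
$$

**2) The regret.** After phase $0$, every arm has confidence radius $r:=3\sqrt{L/m_0}\to3/4$. Let $q$ be the largest multiple of $1/m_0$ strictly below $r$, so that $q\to3/4$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. For $j\in J$, the usual method-of-types estimate (Cover and Thomas, 2006, Section 11.1) reads

$$
\mathbb P\{\bar X_j(m_0)=q\}=e^{-m_0\mathrm{kl}(q,4/5)}\,\mathbb P\{\mathrm{Bin}(m_0,q)=m_0q\}\overset{(a)}{\ge}\frac{e^{-m_0\mathrm{kl}(q,4/5)}}{m_0+1}\overset{(b)}{\ge}n^{-1/4-o(1)}.
$$

Here (a) holds because $m_0q$ is a mode of that binomial law. Step (b) uses $\mathrm{kl}(q,p)\le(q-p)^2/(p(1-p))$, whose right side tends to $1/64$ at $p=4/5$.

The $d\ge\sqrt n$ arms of $J$ are independent. Together with (8), this shows that with probability $1-o(1)$ we have both $W<1$ and $\hat\mu_{j,0}=q$ for some $j\in J$. On this event, for that $j$ and every $i\in I$, the distance between the means of $\theta_{ij}$ and the empirical means is

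- equal to $q<r$ at arm $j$;
- less than $2/5+r/3<r$ at arm $i$, for large $n$;
- less than $r/3$ at every other arm.

So $\theta_{ij}\in\tilde\Theta_1$. Every arm of $I$ therefore passes the test of phase $0$ and is pulled at least $m_1$ times. Hence

$$
R_n\ge(1-o(1))\,d\cdot\tfrac15\cdot64L=(12.8-o(1))\,dL,
$$

which exceeds the value in step 1 for large $n$. ∎

### B.2 Proof of Proposition 2

Choose $\gamma$ with $1/4<\gamma<\beta/(1+\beta)$ and $c':=4(1+\beta)^2\gamma^2>c$. Take two models with deterministic rewards: $\theta^*$ with means $(1/4,0)$ and $\theta$ with means $(1/4,\gamma)$. Then $\Psi_2=\gamma^2$.

The confidence radius after phase $0$ tends to $\beta/(1+\beta)>\gamma$. For large $n$, arm $2$ therefore passes the first test and is pulled at least $m_1$ times, so

$$
R_n\ge4(1+\beta)^2L\,\Delta_2=\frac{c'\Delta_2L}{\Psi_2}.
$$

This exceeds $c\Delta_2L/\Psi_2+4$ once $n$ is large. ∎
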